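# Error Exponents of $k$-Outcome Quantum Tests and $\alpha$-$z$ Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Hoeffding bound describes how fast the two errors of a test between two quantum states can decay. It covers tests with two possible answers. For probability distributions this suffices, since the optimal tests are nested and can be run together. For non-commuting states it does not, and already the exact trade-off for tests that may answer "inconclusive" with exponentially small probability has been open.

We determine the attainable error exponents for every number $k$ of outcomes and every pair of finite-dimensional states. The answer is a single-letter formula in the $\alpha$-$z$ Rényi divergences with $\max(\alpha,1-\alpha)\le z\le1$, and every point of this triangle is needed. The same construction gives the exponents of unambiguous discrimination of mixed states, and the optimal rate at which a pair of full-rank states can be converted exactly into a pair of classical distributions.

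## 1 Introduction

Given $n$ copies of a quantum system whose state is either $\rho$ or $\sigma$, an observer measures them and names one of the two. The best trade-off between the exponents of the two errors is the quantum Hoeffding bound of Hayashi [6] and Nagaoka [17].

Many tasks call for more than two decisions. The observer may abstain, or report a level of confidence. Classically such tasks reduce to binary ones, as Blackwell showed [3], and exponents with a rejection option are well understood [5]. The reduction fails for quantum states [9], because the best tests for two different thresholds may be incompatible measurements.

Two open problems arise from this failure. The first concerns *inconclusive answers*. Ji and Regula [10] showed that an exponentially small probability of abstaining already allows one to beat the Hoeffding bound. They characterized the opposite regime, in which conclusive answers are rare. To our knowledge, the exact region with exponentially rare abstention has remained unknown for non-commuting states.

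The second concerns *exact conversion*: how many samples of a given classical pair can be produced, without error, per copy of $(\rho,\sigma)$? Mu, Pomatto, Strack and Tamuz [15] answered this for commuting states. For general states, Lipka-Bartosik et al. [12] gave an upper bound from data processing and a lower bound from pinching, and the two differ.

Our setting is related to an idea that Balle, Barthe, Gaboardi, Hsu and Sato [1] introduced for differential privacy, and that we adapt in Definition 2 and Corollary 11. They grade distinguishability by the number of outcomes of a decision rule. The *$k$-cut* of a divergence is the part visible to rules with $k$ outcomes, and the divergence is *$k$-generated* if nothing is lost. They analyze the 2-cut through the region of attainable error probabilities. We compute the corresponding region for quantum states, for every $k$, on the exponential scale. Mosonyi and Hiai [13] studied the regularized 2-cut of the Rényi divergence under the name *test-measured* divergence.

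Our main tool says that, up to polynomial factors, the only obstructions to a $k$-outcome measurement come from one eigenvector of $\rho$ and one eigenvector of $\sigma$. For $k=2$, such pairs underlie the converse of Nussbaum and Szkoła [18]. Our measurement borrows the ordering and orthogonalization of eigenvectors from Li [11], and the shape of its rank-one elements from unambiguous discrimination of pure states [8]. The new step cancels all the harmful overlaps simultaneously. The $\alpha$-$z$ divergences in the answer appeared earlier in conversion conditions for direct sums of pure states, due to Verhagen, Tomamichel and Haapasalo [21].

The paper makes four contributions.

1. We give a criterion for the existence of a $k$-outcome measurement with prescribed bounds on its outcome probabilities (Theorem 4).
2. We determine the attainable exponents for every $k$ (Theorem 8). The case $k=3$ settles the problem of inconclusive answers.
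3. We show that, for distinct full-rank states, the regularized Rényi divergence of order $1/2$ is $k$-generated for some finite $k$ exactly when the states do *not* commute (Corollary 11).
4. We determine the exact conversion rate for full-rank states (Theorem 12).

## 2 Background: quantum tests, Rényi divergences, and $k$-cuts

### 2.1 Measurements and Rényi divergences

Throughout, $\rho$ and $\sigma$ are density matrices on $\mathbb C^d$ with $\rho\sigma\ne0$. Logarithms are natural, powers of a state are taken on its support, and inner products are linear in the second argument. A *$k$-outcome measurement* is a list $M=(M_1,\dots,M_k)$ of positive semidefinite matrices that sum to $I$. Its outcome distribution is $M(\rho)=(\operatorname{Tr}\rho M_j)_j$.

For $\alpha\in\mathbb R$ and $z>0$, put
$$E(\alpha,z)=-\log\operatorname{Tr}\big|\rho^{\alpha/2z}\sigma^{(1-\alpha)/2z}\big|^{2z}.$$
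Then $E(\alpha,z)/(1-\alpha)$ is the *$\alpha$-$z$ Rényi divergence* [2]. We use it mainly on the triangle
$$\mathcal T=\{(\alpha,z):\max(\alpha,1-\alpha)\le z\le1\},$$
whose vertices are $(1,1)$, $(0,1)$ and $(\frac12,\frac12)$.

The choice $z=\alpha$ gives the *sandwiched* divergence $\widetilde D_\alpha(\rho\|\sigma)$ [16, 22]. We write $D_\alpha$ for the classical Rényi divergence, which is nondecreasing in $\alpha$. We need two known facts.

- **(R1)** $\widetilde D_\alpha$ is additive on tensor products. For $\alpha\ge\frac12$, every measurement satisfies $D_\alpha(M(\rho)\|M(\sigma))\le\widetilde D_\alpha(\rho\|\sigma)$ [4].
- **(R2)** Pinch $\rho^{\otimes n}$ by the spectral projections of $\sigma^{\otimes n}$, and let $F^{(n)}$ measure in a common eigenbasis of the result and $\sigma^{\otimes n}$. Then $\frac1nD_\alpha(F^{(n)}(\rho^{\otimes n})\|F^{(n)}(\sigma^{\otimes n}))\to\widetilde D_\alpha(\rho\|\sigma)$ for every $\alpha>0$, $\alpha\neq1$ [7, 14].

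Section 6 also uses the following classical result.

**Theorem 1** ([15, Theorem 1]). *Let $(P,Q)$ and $(\mu,\nu)$ be pairs of full-support distributions on finite sets. Suppose that $D_\alpha(P\|Q)>D_\alpha(\mu\|\nu)$ and $D_\alpha(Q\|P)>D_\alpha(\nu\|\mu)$ for all $\alpha\in(0,\infty]$. Then for all large $N$, some stochastic map sends $P^{\otimes N}$ to $\mu^{\otimes N}$ and $Q^{\otimes N}$ to $\nu^{\otimes N}$.*

### 2.2 The Hoeffding region and $k$-cuts

The quantum Hoeffding bound [6, 17] states that two-outcome tests can achieve errors at most $e^{-na+o(n)}$ under $\rho^{\otimes n}$ and $e^{-nb+o(n)}$ under $\sigma^{\otimes n}$ exactly when $(a,b)$ lies in
$$\mathcal H=\{(a,b)\in[0,\infty)^2:\ \alpha a+(1-\alpha)b\le E(\alpha,1)\text{ for some }\alpha\in[0,1]\}.$$

We adapt the notions of [1] to many copies of a quantum state.

**Definition 2.** The *regularized $k$-cut* of $D_\alpha$ is
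$$\overline D^{\,k}_\alpha(\rho\|\sigma)=\limsup_{n\to\infty}\frac1n\sup_M D_\alpha\big(M(\rho^{\otimes n})\|M(\sigma^{\otimes n})\big),$$
where $M$ has $k$ outcomes. We say that $D_\alpha$ is *$k$-generated at $(\rho,\sigma)$* if removing the limit on the number of outcomes does not increase this value.

For $\alpha\ge\frac12$ the unrestricted value is $\widetilde D_\alpha(\rho\|\sigma)$, by (R1) and (R2). Two outcomes suffice when $\alpha>1$, but in general they do not when $\alpha<1$ [13].

## 3 $k$-outcome measurements

### 3.1 An obstruction from pairs of eigenvectors

Fix orthonormal eigenbases $(\psi_i)$ of $\rho$ and $(\phi_l)$ of $\sigma$, with eigenvalues $r_1\ge\dots\ge r_d$ and $s_1\ge\dots\ge s_d$. Put $c_{il}=|\langle\psi_i,\phi_l\rangle|$. We call $(r_i,s_l,c_{il})$ a *spectral triple*.

A matrix $0\le M\le I$ *obeys the cap* $(x,y)$ if $\operatorname{Tr}\rho M\le x$ and $\operatorname{Tr}\sigma M\le y$. Given nonnegative caps $(x_j,y_j)_{j=1}^k$, define
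$$\kappa_{il}=\max_j\sqrt{\min\{1,x_j/r_i\}\,\min\{1,y_j/s_l\}},$$
where $x/0=\infty$ for all $x\ge0$. This quantity bounds the overlap that a single outcome can carry.

**Lemma 3.** *If $0\le M\le I$ obeys one of the caps, then $|\langle\psi_i,M\phi_l\rangle|\le\kappa_{il}$. Hence, if each element $M_j$ of a measurement obeys $(x_j,y_j)$, then $c_{il}\le k\kappa_{il}$ for all $i,l$.*

*Proof.* If $M$ obeys the $j$-th cap, then $\langle\psi_i,M\psi_i\rangle\le\min\{1,x_j/r_i\}$, and similarly for $\phi_l$. Cauchy–Schwarz gives the first claim. Summing over the outcomes gives the second. ∎

### 3.2 The converse

Up to a polynomial factor, there is no other obstruction. The next statement allows a general operator $\Omega$, which we need in Section 6. Taking $\Omega=I$ produces a measurement.

**Theorem 4.** *Suppose that $c_{il}\le\kappa_{il}$ for all $i,l$. Let $\frac12I\le\Omega\le I$ satisfy $|\langle\psi_i,\Omega\phi_l\rangle|\le2\kappa_{il}$ for all $i,l$. Then $\Omega=\sum_{j=1}^kM_j$, where $M_j\ge0$ obeys $(\Gamma x_j,\Gamma y_j)$ and $\Gamma=2^{31}d^{12}$.*

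The factor $\Gamma$ does not depend on $k$, the caps, or the eigenvalues.

The proof is in Appendix A.1, and its idea is as follows. Two eigenvectors *conflict* if no outcome can afford to receive both in full. If conflicting vectors were orthogonal, a chain of nested projections would give the measurement. They are only nearly orthogonal, so we first subtract one small rank-one operator for each conflicting pair. The conflicting pairs form a Young diagram, and this makes the equations for cancelling all their overlaps linear and triangular.

## 4 Error Exponents of $k$-cuts

**Definition 5.** A list $(a_j,b_j)_{j=1}^k$ in $[0,\infty)^2$ is *attainable* if there are $k$-outcome measurements $M^{(n)}$ such that, for every $j$,
$$\operatorname{Tr}\rho^{\otimes n}M^{(n)}_j\le e^{-na_j+o(n)},\qquad \operatorname{Tr}\sigma^{\otimes n}M^{(n)}_j\le e^{-nb_j+o(n)}.$$

If $a_j\ge a_{j'}$ and $b_j\ge b_{j'}$, then outcome $j$ can be merged into $j'$ without affecting attainability. Also, some $a_j$ and some $b_j$ must vanish. It is therefore enough to consider *ordered* lists, in which
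$$a_1\ge\dots\ge a_k=0,\qquad 0=b_1\le\dots\le b_k.$$

Two lemmas connect Theorem 4 with this definition. The first is the standard reduction by permutation symmetry.

**Lemma 6.** *There are states $\rho_n,\sigma_n$ in dimension $d_n\le(n+1)^{d^2}$ such that the pairs $(\rho^{\otimes n},\sigma^{\otimes n})$ and $(\rho_n,\sigma_n)$ can be converted into each other by quantum channels. Let $\mathcal S_n$ be the set of spectral triples $(r,s,c)$ of $(\rho_n,\sigma_n)$ with $rsc>0$. For all $\alpha\in\mathbb R$ and $z>0$,*
$$d_n^{-1-2z}e^{-nE(\alpha,z)}\le\max_{\mathcal S_n}r^\alpha s^{1-\alpha}c^{2z}\le e^{-nE(\alpha,z)}.\tag{1}$$

**Lemma 7.** *Let $\mathcal K\subset\mathbb R\times(0,\infty)$ be nonempty, compact and convex, and let $\ell$ be affine. Then*
$$\lim_{n\to\infty}\frac1n\log\max_{\mathcal S_n}\ \min_{(\alpha,z)\in\mathcal K}e^{n\ell(\alpha,z)}r^\alpha s^{1-\alpha}c^{2z}=\min_{\mathcal K}(\ell-E).$$

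Both are proved in Appendix A. We can now state the main result.

**Theorem 8.** *An ordered list is attainable if and only if the following conditions hold.*

1. *For every $h<k$, we have $(a_h,b_{h+1})\in\mathcal H$.*
2. *Whenever $h+2\le m\le k$, some $(\alpha,z)\in\mathcal T$ satisfies*
$$(\alpha+z-1)\,a_h+(z-\alpha)\,b_m+(1-z)\min_{h<j<m}(a_j+b_j)\le E(\alpha,z).\tag{2}$$

*The conditions remain necessary if the bounds of Definition 5 hold only along a subsequence.*

*Proof.* By Lemma 6 we may measure $(\rho_n,\sigma_n)$ instead. For a spectral triple, put
$$X_j=rc^2e^{na_j},\qquad Y_j=sc^2e^{nb_j},\qquad Z_j=\sqrt{rs}\,c\,e^{n(a_j+b_j)/2},$$
and let $g=\min_j\max\{X_j,Y_j,Z_j\}$.

Take the caps $(\lambda e^{-na_j},\lambda e^{-nb_j})$. Since $\min\{1,x\}\min\{1,y\}=\min\{1,x,y,xy\}$, the inequality $c\le\kappa$ is equivalent to $g\le\lambda$. Likewise, $c\le k\kappa$ implies $g\le k^2\lambda$. The dimension $d_n$ is polynomial in $n$. So Lemma 3 and Theorem 4 show that the list is attainable exactly when the largest $g$ is at most $e^{o(n)}$. Triples with $rsc=0$ have $g\le1$ and can be ignored.

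For $\lambda\ge1$, we claim that $g>\lambda$ if and only if there are $h<m$ with
$$X_h>\lambda,\qquad Y_m>\lambda,\qquad Z_j>\lambda\ \text{ for all }h<j<m.\tag{3}$$
The sequence $X_j$ is nonincreasing and $Y_j$ is nondecreasing, so (3) implies $g>\lambda$.

Conversely, let $g>\lambda$. Since $Y_1\le1$ and $Z_1\le\sqrt{X_1}$, we have $X_1>\lambda$. Similarly $Y_k>\lambda$. Let $h$ be the last index with $X_h>\lambda$, and let $m\ge2$ be the first with $Y_m>\lambda$. If $h<m$, then (3) holds. Otherwise it holds for the pair $(m-1,m)$. This proves the claim.

The list is thus attainable exactly when, for all $h<m$,
$$\max_{\mathcal S_n}\ \min\Big\{X_h,\ Y_m,\ \min_{h<j<m}Z_j\Big\}\le e^{o(n)}.\tag{4}$$

For $m\ge h+2$, let $\ell$ be the left side of (2). The three quantities in (4) are the values of $e^{n\ell}r^\alpha s^{1-\alpha}c^{2z}$ at the vertices of $\mathcal T$. This function is log-affine, so the least of the three is its minimum on $\mathcal T$. Lemma 7 now turns (4) into condition 2.

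For $m=h+1$, the same argument on the edge $z=1$ gives condition 1. The statement about subsequences holds because Lemma 7 gives a full limit. ∎

Condition 1 says that each coarsening of the outcomes into $\{1,\dots,h\}$ and $\{h+1,\dots,k\}$ respects the Hoeffding bound. For commuting states we can take $c\in\{0,1\}$. Then $Z_j\le\max\{X_j,Y_j\}$, and condition 1 suffices. Condition 2 is the additional cost of performing incompatible tests together.

## 5 Applications

### 5.1 Tests with an inconclusive answer

Consider tests with the answers "$\sigma$", "inconclusive" and "$\rho$". Let $A$ and $B$ be the required exponents of a wrong answer under $\rho$ and $\sigma$, respectively. Let $K$ and $L$ be those of the inconclusive answer. This is the list $(A,0),(K,L),(0,B)$.

If $K\ge A$ or $L\ge B$, the middle outcome can be merged away, and the condition is $(A,B)\in\mathcal H$. Theorem 8 settles the remaining case.

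**Corollary 9.** *Let $K\le A$ and $L\le B$. The exponents are attainable if and only if $(A,L)\in\mathcal H$, $(K,B)\in\mathcal H$, and some $(\alpha,z)\in\mathcal T$ satisfies*
$$(\alpha+z-1)A+(z-\alpha)B+(1-z)(K+L)\le E(\alpha,z).\tag{5}$$

Condition (5) does not follow from the other two. For pure states with squared overlap $e^{-C}<1$ we have $E=zC$, and (5) reads $\min\{A,B,K+L\}\le C$. The choice $A=B=2C$, $K=L=C$ violates it, although both Hoeffding conditions hold.

Moreover, no point of $\mathcal T$ can be omitted. Let $\rho$ and $\sigma$ be direct sums of three pure states, with weights $\mu(x),\nu(x)$ and overlaps $c_x$. Then
$$E(\alpha,z)=-\log\sum_x\mu(x)^\alpha\nu(x)^{1-\alpha}c_x^{2z}.$$
Choose the three points $(\log\frac{\mu(x)}{\nu(x)},\log c_x^2)$ close to $(0,-1)$ and not collinear. Then $E$ is strictly concave, and it is $C^1$-close to $z$ on $\mathcal T$.

Let $\ell$ be the tangent plane of $E$ at any $\xi\in\mathcal T$. Set $A=\ell(1,1)$, $B=\ell(0,1)$ and $K=L=\ell(\frac12,\frac12)$. Then $A,B$ are close to $1$ and $K,L$ are close to $\frac12$, so both Hoeffding conditions hold. The left side of (5) equals $\ell$, so (5) holds at $\xi$ and nowhere else.

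### 5.2 Unambiguous discrimination

A test is *unambiguous* if it never gives a wrong answer. Lower bounds on its failure probability, in terms of the fidelity and the support projections $\rho^0,\sigma^0$, were given in [19, 20]. These quantities determine the exponents.

**Corollary 10.** *Unambiguous tests attain the inconclusive exponents $(K,L)$ if and only if*
$$K\le-\log\operatorname{Tr}\rho\sigma^0,\qquad L\le-\log\operatorname{Tr}\sigma\rho^0,\qquad K+L\le-2\log\operatorname{Tr}|\sqrt\rho\sqrt\sigma|.$$

*Proof.* Apply Lemma 3 and Theorem 4 to $(\rho_n,\sigma_n)$ with the caps $(0,1)$, $(\lambda e^{-nK},\lambda e^{-nL})$ and $(1,0)$. Triples with $rsc=0$ satisfy $c\le\kappa$. On $\mathcal S_n$, only the middle cap contributes to $\kappa$.

As in the proof of Theorem 8, attainability therefore means that the maxima over $\mathcal S_n$ of $rc^2e^{nK}$, $sc^2e^{nL}$ and $\sqrt{rs}\,c\,e^{n(K+L)/2}$ are all at most $e^{o(n)}$. Now use (1) at the three vertices of $\mathcal T$. ∎

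### 5.3 Finite generation of the Rényi divergence of order $1/2$

The classical Rényi divergences of order greater than one are not $k$-generated for any finite $k$ [1]. At order $1/2$, a gap of this kind survives regularization for commuting states. It disappears for non-commuting ones.

Put $S=2E(\frac12,\frac12)=\widetilde D_{1/2}(\rho\|\sigma)$ and $S'=2E(\frac12,1)$.

**Corollary 11.** *If $\rho\sigma\neq\sigma\rho$, then $S'>S$, and $D_{1/2}$ is $k$-generated at $(\rho,\sigma)$ for every $k\ge S'/(S'-S)$. If $\rho\ne\sigma$ commute and have full rank, it is not $k$-generated there for any finite $k$.*

The proof is in Appendix A.4.

## 6 A characterization of exact conversion rates

Let $\rho,\sigma$ have full rank, and let $\mu\ne\nu$ be full-support distributions on a finite set. Call $R\ge0$ *achievable* if, for all large $n$, some measurement has outcome distribution exactly $\mu^{\otimes\lfloor Rn\rfloor}$ on $\rho^{\otimes n}$ and exactly $\nu^{\otimes\lfloor Rn\rfloor}$ on $\sigma^{\otimes n}$.

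**Theorem 12.** *The supremum of the achievable rates is*
$$R_0=\inf_{\alpha\ge1/2,\ \alpha\ne1}\ \min\left\{\frac{\widetilde D_\alpha(\rho\|\sigma)}{D_\alpha(\mu\|\nu)},\ \frac{\widetilde D_\alpha(\sigma\|\rho)}{D_\alpha(\nu\|\mu)}\right\}.$$

*Proof.* The upper bound, known from [12], follows from (R1). For the lower bound, fix $0<R<R'<R_0$ and work with $(\rho_n,\sigma_n)$.

*Step 1: the caps.* The function
$$\chi(t)=-R'\log\sum_x\mu(x)^t\nu(x)^{1-t}$$
is smooth and concave. By the definition of $R_0$,
$$\chi(t)\le E(t,\max\{t,1-t\})\qquad(0\le t\le1).$$
Write the tangent of $\chi$ at $\tau\in[0,1]$ as $t\mapsto ta_\tau+(1-t)b_\tau$. In particular,
$$(a_1,b_1)=(0,R'D_1(\mu\|\nu)),\qquad(a_0,b_0)=(R'D_1(\nu\|\mu),0).$$

Fix $(r,s,c)\in\mathcal S_n$, and consider on $[0,1]^2$ the function
$$G(t,\theta)=t\log(rc^{2\theta})+(1-t)\log(sc^{2(1-\theta)})+n\chi(t).$$
It is concave in $t$ and affine in $\theta$. By (1), $\min_\theta G(t,\theta)\le0$ for every $t$. The minimax theorem gives a single $\theta$ with $G(\cdot,\theta)\le0$.

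Let $\tau$ maximize $G(\cdot,\theta)$ on $[0,1]$. The tangent of $G(\cdot,\theta)$ at $\tau$ also attains its maximum on $[0,1]$ at $\tau$, so it is nonpositive at both endpoints. This says that
$$rc^{2\theta}\le e^{-na_\tau},\qquad sc^{2(1-\theta)}\le e^{-nb_\tau}.$$

Let $J$ consist of $0$, $1$, and one such $\tau$ for each triple, so that $|J|\le d_n^2+2$. With the caps $(e^{-na_\tau},e^{-nb_\tau})_{\tau\in J}$, we then have $c_{il}\le\kappa_{il}$ for all $i,l$.

*Step 2: the measurement.* Transfer the measurement of (R2) to $(\rho_n,\sigma_n)$. Keep those elements $F_x$ for which $\operatorname{Tr}\rho_nF_x\ge e^{nb_1}\operatorname{Tr}\sigma_nF_x$. Their sum $F$ obeys the cap $(1,e^{-nb_1})$. Exchanging the roles of the states gives elements $F'_x$ whose sum $F'$ obeys $(e^{-na_0},1)$.

By Lemma 3, the operator $\Omega=I-(F+F')/4$ satisfies the hypotheses of Theorem 4. Let $\Omega=\sum_{\tau\in J}M_\tau$ be the resulting decomposition. The nonzero operators among the $F_x/4$, $F'_x/4$ and $M_\tau$ form a measurement. Its outcome distributions $P_n,Q_n$ have full support.

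*Step 3: its divergences.* Let $0<\alpha<1$. Merge the $F_x/4$ into one outcome and the $F'_x/4$ into another. By Hölder's inequality, this can only increase $\sum P_n^\alpha Q_n^{1-\alpha}$. Since $\alpha a_\tau+(1-\alpha)b_\tau\ge\chi(\alpha)$, we obtain
$$\sum P_n^\alpha Q_n^{1-\alpha}\le(d_n^2+4)\,2^{31}d_n^{12}\,e^{-n\chi(\alpha)}.$$

Now let $\alpha>1$. The discarded outcomes of (R2) contribute at most $e^{n(\alpha-1)b_1}$ to its Rényi sum. The retained ones therefore give
$$\sum P_n^\alpha Q_n^{1-\alpha}\ge\tfrac14\Big(e^{n(\alpha-1)\widetilde D_\alpha(\rho\|\sigma)-o(n)}-e^{n(\alpha-1)b_1}\Big).$$
Here $b_1\le R'D_\alpha(\mu\|\nu)<\widetilde D_\alpha(\rho\|\sigma)$, so the first term dominates.

In both cases,
$$\liminf_n\tfrac1nD_\alpha(P_n\|Q_n)\ge R'D_\alpha(\mu\|\nu).\tag{6}$$
By symmetry, (6) also holds with both pairs reversed.

*Step 4: exact conversion.* Fix $R''\in(R,R')$. The divergences of $(\mu,\nu)$ are positive and continuous in $\alpha\in[\frac12,\infty]$. Hence there is a finite grid $\frac12=\alpha_0<\dots<\alpha_v=\infty$, avoiding $1$, such that
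$$R''D_{\alpha_{i+1}}(\mu\|\nu)<R'D_{\alpha_i}(\mu\|\nu)\qquad(0\le i<v),$$
and likewise for $(\nu,\mu)$.

Apply (6) at $\alpha_0,\dots,\alpha_{v-1}$ and use monotonicity in $\alpha$. For a large fixed $n$ and an integer $m\in(Rn,R''n)$, this gives
$$D_\alpha(P_n\|Q_n)>mD_\alpha(\mu\|\nu),\qquad D_\alpha(Q_n\|P_n)>mD_\alpha(\nu\|\mu)$$
for all $\alpha\in[\frac12,\infty]$. The identity $(1-\alpha)D_\alpha(P\|Q)=\alpha D_{1-\alpha}(Q\|P)$ extends these inequalities to $0<\alpha<\frac12$.

By Theorem 1, for all large $N$, measuring $N$ blocks of $n$ copies and post-processing gives exactly $mN$ samples of the target. Since $m/n>R$, discarding leftover copies and samples shows that $R$ is achievable. ∎

This rate can be almost twice what either pinching achieves. Let $\mu=(p,1-p)$ and $\nu=(1-p,p)$, and let $\rho,\sigma$ approach pure states with squared overlap $e^{-C}$. Then $E(\alpha,\alpha)\to\alpha C$ for $0<\alpha<1$, and $R_0\to C/D_{1/2}(\mu\|\nu)$. By (R2) at small orders, the rate of either pinching is at most $C/D_1(\mu\|\nu)$ in this limit. Finally, $D_1(\mu\|\nu)/D_{1/2}(\mu\|\nu)\to2$ as $p\to\frac12$.

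## 7 Conclusion

We have described, on the exponential scale, what $k$-outcome measurements reveal about two quantum states. Binary tests see the edge $z=1$ of the triangle $\mathcal T$, while three outcomes can already see all of it. This settles the trade-off for exponentially rare inconclusive answers, and the same measurement attains the optimal rate of exact conversion to a classical pair. Our method does not identify the optimal polynomial prefactors, and it does not address conversion to a non-commuting target.

## A Omitted Proofs

### A.1 Proof of Theorem 4

Set
$$\delta=\frac1{32d^2},\qquad G=\frac{64d^2}{\delta}=2^{11}d^4,\qquad\Lambda=\frac{64d^2}{\delta^2}=2^{16}d^6.$$
If one cap is at most another in both coordinates, delete it and give it the zero operator. This leaves $\kappa$ unchanged. We may therefore assume that $x_1\le\dots\le x_k$ and $y_1\ge\dots\ge y_k$.

**Step 1: conflicting pairs.** For each $i$, some $l$ has $\kappa_{il}^2\ge c_{il}^2\ge1/d$. Hence $r_i\le dx_k$. Similarly $s_l\le dy_1$ for each $l$. We can thus define
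$$t_i=\min\{j:r_i\le\Lambda x_j\},\qquad u_l=\max\{j:s_l\le\Lambda y_j\},\qquad\mathcal Y=\{(i,l):t_i>u_l\}.$$

The eigenvalues are nonincreasing, so $\mathcal Y$ is a Young diagram: it is closed under decreasing either index. If $(i,l)\in\mathcal Y$, then every $j$ has $r_i>\Lambda x_j$ or $s_l>\Lambda y_j$. Consequently,
$$c_{il}\le\kappa_{il}\le\Lambda^{-1/2}\qquad\text{for }(i,l)\in\mathcal Y.\tag{7}$$

**Step 2: dual vectors.** Fix $i$, and consider the family
$$\{\psi_{i'}:i'\le i\}\cup\{\phi_l:(i,l)\in\mathcal Y\}.$$
Every mixed pair in this family belongs to $\mathcal Y$. By (7), its Gram matrix is within $\eta=d\Lambda^{-1/2}=1/(256d^2)$ of the identity in operator norm.

Let $\tilde\psi_i$ be the vector in the span of the family that has inner product $1$ with $\psi_i$ and is orthogonal to the other members. Inverting the Gram matrix gives
$$\|\tilde\psi_i-\psi_i\|\le\sqrt{1+\eta}\,\frac{\eta}{1-\eta}\le2\eta.$$
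Define $\tilde\phi_l$ symmetrically. All these vectors have norm at most $2$, and
$$\langle\phi_l,\tilde\psi_i\rangle=\langle\psi_i,\tilde\phi_l\rangle=0\qquad\text{for }(i,l)\in\mathcal Y.\tag{8}$$

The matrices $U_{i'i}=\langle\psi_{i'},\tilde\psi_i\rangle$ and $V_{l'l}=\langle\phi_{l'},\tilde\phi_l\rangle$ are lower triangular with unit diagonal. Each is within $2\eta\sqrt d\le\frac12$ of the identity. Their inverses are therefore lower triangular and have norm at most $2$.

Put $H_{il}=\langle\psi_i,\Omega\phi_l\rangle$ and $W=U^{-1}H(V^{-1})^*$. The entry $W_{il}$ involves only the entries $H_{i'l'}$ with $i'\le i$ and $l'\le l$. Each of these has modulus at most $2\kappa_{i'l'}\le2\kappa_{il}$, so the submatrix they form has norm at most $2d\kappa_{il}$. Hence
$$|W_{il}|\le8d\,\kappa_{il}.\tag{9}$$

**Step 3: one vector for each conflict.** Fix $(i,l)\in\mathcal Y$. Let $j_0$ attain the maximum in $\kappa_{il}$, and put
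$$p_0=\min\{1,x_{j_0}/r_i\},\qquad q_0=\min\{1,y_{j_0}/s_l\}.$$
Let $j=j(i,l)$ be the point of $[u_l,t_i]$ nearest to $j_0$. Then
$$r_ip_0\le\Lambda x_j,\qquad s_lq_0\le\Lambda y_j.\tag{10}$$
This is immediate if $j=j_0$. If $j=t_i<j_0$, it follows from $r_i\le\Lambda x_j$ and $s_lq_0\le y_{j_0}\le y_j$. The remaining case is symmetric.

Set $p=\min\{\delta,Gp_0\}$ and $q=\min\{\delta,Gq_0\}$. By (7) and (9),
$$pq\ge\min\{\delta^2,\ \delta Gp_0q_0\}\ge64d^2\kappa_{il}^2\ge|W_{il}|^2.$$
So there are complex numbers $a,b$ with $|a|^2\le p$, $|b|^2\le q$ and $a\bar b=W_{il}$. Define
$$w_{il}=a\tilde\psi_i+b\tilde\phi_l.$$
Its squared norm is at most $16\delta$.

We now bound its weight under $\rho$. Since $\tilde\psi_i$ is orthogonal to $\psi_{i'}$ for $i'<i$, we have $\langle\tilde\psi_i,\rho\tilde\psi_i\rangle\le4r_i$. By (8), $\tilde\phi_l$ has components only along those $\psi_{i'}$ with $t_{i'}\le u_l$. Since $u_l\le j$, their eigenvalues are at most $\Lambda x_j$. Thus $\langle\tilde\phi_l,\rho\tilde\phi_l\rangle\le4\Lambda x_j$. Together with (10), this gives
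$$\langle w_{il},\rho w_{il}\rangle\le8pr_i+8q\Lambda x_j\le9G\Lambda x_j.\tag{11}$$
The symmetric argument, using $j\le t_i$, gives $\langle w_{il},\sigma w_{il}\rangle\le9G\Lambda y_j$.

**Step 4: the overlaps cancel.** For $(i,l)$ and $(i',l')$ in $\mathcal Y$, we claim that
$$\langle\psi_{i'},w_{il}\rangle\langle w_{il},\phi_{l'}\rangle=U_{i'i}\,W_{il}\,\overline{V_{l'l}}.\tag{12}$$
There are three cases.

- If $i'<i$, then $U_{i'i}=0$ and $(i',l)\in\mathcal Y$. By (8), $\langle\psi_{i'},w_{il}\rangle=0$, and both sides vanish.
- If $l'<l$, both sides vanish in the same way.
- If $i\le i'$ and $l\le l'$, then $(i',l)$ and $(i,l')$ lie in $\mathcal Y$. By (8), the two factors on the left are $aU_{i'i}$ and $\overline{bV_{l'l}}$.

Put
$$\Omega'=\Omega-\sum_{(i,l)\in\mathcal Y}w_{il}w_{il}^*.$$
Since $16\delta d^2=\frac12$, we have $0\le\Omega'\le I$.

Fix $(i',l')\in\mathcal Y$. Every pair with $i\le i'$ and $l\le l'$ lies in $\mathcal Y$, so summing (12) over $(i,l)\in\mathcal Y$ gives $(UWV^*)_{i'l'}=H_{i'l'}$. Therefore
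$$\langle\psi_{i'},\Omega'\phi_{l'}\rangle=0\qquad\text{for }(i',l')\in\mathcal Y.\tag{13}$$

**Step 5: nested projections.** For $2\le j\le k$, let $T_j$ be the orthogonal projection onto the span of $\{\Omega'^{1/2}\psi_i:t_i\ge j\}$. Let $T_1=I$ and $T_{k+1}=0$. These projections decrease in $j$. So the operators
$$B_j=\Omega'^{1/2}(T_j-T_{j+1})\Omega'^{1/2}$$
are positive semidefinite and sum to $\Omega'$.

If $j<t_i$, then $\Omega'^{1/2}\psi_i$ lies in the range of $T_{j+1}$, and $\langle\psi_i,B_j\psi_i\rangle=0$. All other $i$ have $r_i\le\Lambda x_j$. Hence $\operatorname{Tr}\rho B_j\le d\Lambda x_j$.

If $j>u_l$, then (13) gives $T_j\Omega'^{1/2}\phi_l=0$, and $\langle\phi_l,B_j\phi_l\rangle=0$. All other $l$ have $s_l\le\Lambda y_j$. Hence $\operatorname{Tr}\sigma B_j\le d\Lambda y_j$.

Finally, set
$$M_j=B_j+\sum_{(i,l)\in\mathcal Y:\ j(i,l)=j}w_{il}w_{il}^*.$$
These operators sum to $\Omega$. By (11) and its counterpart for $\sigma$, they obey the caps multiplied by $d\Lambda+9d^2G\Lambda\le2^{31}d^{12}$. ∎

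### A.2 Proof of Lemma 6

The operators on $(\mathbb C^d)^{\otimes n}$ that commute with all permutations of the factors form a unital $*$-algebra of dimension at most $(n+1)^{d^2}$. In a suitable orthonormal basis, this algebra is $\bigoplus_\lambda\mathrm{Mat}(e_\lambda)\otimes I_{m_\lambda}$. Write
$$\rho^{\otimes n}=\bigoplus_\lambda\rho_\lambda\otimes I_{m_\lambda},\qquad\rho_n=\bigoplus_\lambda m_\lambda\rho_\lambda,$$
and do the same for $\sigma$. The new dimension is $d_n=\sum_\lambda e_\lambda\le(n+1)^{d^2}$.

Measuring $\lambda$ and tracing out the second factor converts the first pair into the second. Measuring $\lambda$ and appending $I_{m_\lambda}/m_\lambda$ converts it back.

The trace in the definition of $E$ is multiplicative on tensor products, additive on direct sums, and jointly homogeneous of degree one. Hence $Y=\rho_n^{\alpha/2z}\sigma_n^{(1-\alpha)/2z}$ satisfies $\operatorname{Tr}|Y|^{2z}=e^{-nE(\alpha,z)}$.

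Between the two eigenbases, the nonzero entries of $Y$ have moduli $(r^\alpha s^{1-\alpha}c^{2z})^{1/2z}$, where $(r,s,c)\in\mathcal S_n$. If $y$ is the largest of these, then
$$y\le\|Y\|\le d_ny,\qquad\|Y\|^{2z}\le\operatorname{Tr}|Y|^{2z}\le d_n\|Y\|^{2z}.$$
This proves (1). ∎

### A.3 Proof of Lemma 7

We first check that $E$ is smooth on $\mathbb R\times(0,\infty)$. The matrix $Y=\rho^{\alpha/2z}\sigma^{(1-\alpha)/2z}$ depends smoothly on $(\alpha,z)$. It is obtained from $\rho^0\sigma^0$ by multiplying on each side by an invertible matrix, so its rank is constant and nonzero. Locally, then, $\operatorname{Tr}(Y^*Y)^z$ is a Cauchy integral over a fixed contour in the right half-plane that surrounds the nonzero eigenvalues. It is therefore smooth and positive.

Each triple in $\mathcal S_n$ defines an affine function $\frac1n\log(r^\alpha s^{1-\alpha}c^{2z})$ of $(\alpha,z)$. Let $\Phi_n$ be the maximum of these functions. By (1), $\Phi_n\le-E$ and $\Phi_n\to-E$ pointwise. The first fact gives the upper bound in the lemma.

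For the lower bound, let $\xi$ minimize $\ell-E$ on $\mathcal K$. Let $f_n$ be one of the affine functions with $f_n(\xi)=\Phi_n(\xi)$. For every $v\in\mathbb R^2$ and small $h>0$,
$$h\,\nabla f_n\cdot v\le\Phi_n(\xi+hv)-\Phi_n(\xi).$$
Let $n\to\infty$ and then $h\to0$, and repeat with $-v$. This shows that $\nabla f_n\to-\nabla E(\xi)$.

Thus $\ell+f_n$ converges uniformly on $\mathcal K$ to the tangent plane of $\ell-E$ at $\xi$. By first-order optimality on the convex set $\mathcal K$, the minimum of that plane on $\mathcal K$ is $(\ell-E)(\xi)$. ∎

### A.4 Proof of Corollary 11

The equality $\operatorname{Tr}|\sqrt\rho\sqrt\sigma|=\operatorname{Tr}\sqrt\rho\sqrt\sigma$ forces $\sqrt\rho\sqrt\sigma\ge0$, and then the states commute. So $S'>S>0$ for non-commuting states.

For $k\ge S'/(S'-S)$, take
$$a_j=S\,\frac{k-j}{k-1},\qquad b_j=S\,\frac{j-1}{k-1}.$$
Then $a_h+b_{h+1}=Sk/(k-1)\le S'$, so condition 1 of Theorem 8 holds with $\alpha=\frac12$. Condition 2 holds at $(\frac12,\frac12)$. The resulting measurements satisfy $\sum_j\sqrt{P_n(j)Q_n(j)}\le e^{-nS/2+o(n)}$. Together with (R1), this gives $\overline D^{\,k}_{1/2}=S$.

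Now let the states be distinct, commuting and of full rank, and suppose that $\overline D^{\,k}_{1/2}=S$. Along a subsequence, the exponents of all outcome probabilities converge in $[0,\infty]$, and their limits satisfy $a_j+b_j\ge S$. Lower these limits so that $a_j+b_j=S$, and merge equal pairs. We obtain an ordered list, attainable along the subsequence, in which $a_j$ decreases from $S$ to $0$.

The function $E(\cdot,1)$ is strictly concave and vanishes at $0$ and $1$. Its tangent at $\frac12$ is therefore $\alpha a^*+(1-\alpha)b^*$, with $a^*,b^*>0$ and $a^*+b^*=S'=S$.

Choose $h$ with $a_h>a^*\ge a_{h+1}$. Then $b_{h+1}\ge b^*$, and
$$\alpha a_h+(1-\alpha)b_{h+1}>E(\alpha,1)\qquad\text{for all }\alpha\in[0,1].$$
For $\alpha>0$ this uses $a_h>a^*$, and for $\alpha=0$ it uses $b^*>0$. It contradicts condition 1 of Theorem 8. ∎
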